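# Globally Optimal LQR Meta-Policies via Moreau Envelopes: A Dynamics-Free Rate and a Matching Hardness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moreau Envelope formulation of meta-policy estimation for the Linear Quadratic Regulator (LQR). The existing guarantee for the MEMLQR algorithm is sublinear convergence to a stationary point, under a common stabilizing policy and bounded gradient heterogeneity. We show that, after a local warm start, the algorithm converges linearly to the unique global minimizer. In normalized units, the only condition linking the systems is $\lambda D\le 1/20$, where $\lambda$ is the regularization parameter and $D$ is the spread of their optimal gains. The threshold and the contraction factor $\lambda/(1+\lambda)$ do not depend on the system matrices, the dimensions, or the number of systems. We also show that the condition is sharp up to a universal constant: for every fixed rational $\lambda>0$, the problem is NP-hard on instances with $\lambda D\le 64$.

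## I. Introduction

A controller for an uncertain system often has to be tuned again once the realization of the uncertainty is known. Policy gradient methods are a natural tool for this, since they solve a single LQR problem globally despite its non-convexity [2]. Meta-learning uses previously observed realizations to choose the policy from which the tuning starts.

The Moreau Envelope (ME) approach [3], [4] gives each realization its own policy and penalizes the distance to a shared meta-policy. Aravind, Toghani, and Uribe [1] applied it to the LQR through the MEMLQR algorithm. Their main result [1, Theorem 14] bounds the average squared gradient over $S$ rounds by $\mathcal O(1/\sqrt S)$ plus an inner-loop error. It assumes an initial policy that stabilizes every realization, a uniform bound on the differences between gradients, and a regularization parameter exceeding a multiple of the smoothness constant. It does not address global optimality.

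Global guarantees are known for related objectives. For Model-Agnostic Meta-Learning [5] and multitask LQR [6], the learned policy approaches each task's optimum up to a heterogeneity bias. For the average cost without personalization, Fujinami et al. [7] prove convergence to the global minimizer. Lee and Matni [8] obtain linear convergence for federated methods that correct client drift. The last two results require the matrices $(A_i,B_i)$ to be close, with tolerances and rates that depend on the dynamics.

*The main contribution of this paper is to determine, up to a universal constant, how far apart the optimal gains can be before finding the optimal meta-policy becomes intractable, and to show that MEMLQR finds it at a linear rate below this threshold.*

Our results are as follows:

1. We prove that every LQR cost agrees with a strongly convex global minorant on a sublevel set of universal height.
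2. For $\lambda D\le1/20$, we show that MEMLQR reaches an $\epsilon$-global minimizer in $\mathcal O((1+\lambda)\log((1+\lambda)/\epsilon))$ rounds. The bound in [1] is $\mathcal O(1/\epsilon^2)$ rounds for stationarity. The realizations need not have a common stabilizing policy.
3. We show that each non-convex inner problem is solved globally to accuracy $\delta$ by $\lceil15\ln(1/\delta)\rceil$ inexact preconditioned gradient steps, all at stabilizing policies.
4. We prove NP-hardness for $\lambda D\le64$.

Section II states the problem and the algorithm. Section III contains the convergence analysis. Section IV gives examples and the hardness result, and Section V concludes.

**Notation:** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. For random vector sequences, $\langle a,b\rangle:=\mathbb E\sum_{t\ge0}(a^t)^\top b^t$ and $\|a\|^2:=\langle a,a\rangle$. The standard basis of $\mathbb R^2$ is $e_1,e_2$.

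## II. Problem Formulation and Algorithm

We first recall the LQR problem for one realization. We then describe the meta-cost and the algorithm.

### A. Preliminaries

Consider a set $\mathcal V$ of $V$ stabilizable realizations
$$x_i^{t+1}=A_ix_i^t+B_iu_i^t,\qquad x_i^t\in\mathbb R^n,\quad u_i^t\in\mathbb R^m,$$
with $\Sigma_i^0:=\mathbb E[x_i^0(x_i^0)^\top]\succ0$. Let $\mathcal K_i$ be the set of gains $K$ for which $A_i-B_iK$ is Schur. Given $Q,R\succ0$, the policy $u=-Kx$ has cost
$$C_i(K):=\mathbb E\sum_{t\ge0}(x_i^t)^\top(Q+K^\top RK)x_i^t$$
for $K\in\mathcal K_i$. We set $C_i:=+\infty$ elsewhere.

We drop the index $i$ when discussing one realization. For stabilizing $K$, define
$$\begin{aligned}
P_K&=Q+K^\top RK+(A-BK)^\top P_K(A-BK),&\Sigma_K&=\mathbb E\sum_{t\ge0}x^t(x^t)^\top,\\
H_K&=R+B^\top P_KB,&E_K&=H_KK-B^\top P_KA.
\end{aligned}$$

We use the following standard facts [2], [9]. The cost $C(K)=\operatorname{tr}(P_K\Sigma^0)$ is analytic on the open set $\mathcal K$, has compact sublevel sets, and has gradient $2E_K\Sigma_K$. Its unique minimizer $K^*$ satisfies $E_{K^*}=0$ and $P_{K^*}\preceq P_K$. Write $C^*:=C(K^*)$. From any stabilizing gain, policy gradient with a suitable step-size reaches $C-C^*\le\eta^2$ in $\mathcal O(\log(1/\eta))$ steps, with a constant depending on the system and the initial gain.

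### B. Moreau Envelope-based Meta-Policy Estimation with a Warm Start

For $\lambda>0$, the meta-cost of [1], written as an average, is
$$C_\lambda(K):=\frac1V\sum_{i\in\mathcal V}C_{\lambda,i}(K),\qquad C_{\lambda,i}(K):=\min_X\Big\{C_i(X)+\frac\lambda2\|X-K\|^2\Big\}.\tag{1}$$
It is finite everywhere. We minimize it over all of $\mathbb R^{m\times n}$, because the set $\cap_i\mathcal K_i$ used in [1] may be empty. The meta-policy serves as the center of the regularizer, and only personalized policies are applied to the systems.

Algorithm 1 is the MEMLQR algorithm of [1], with Step 1 added.

> **Algorithm 1:** MEMLQR with a local warm start
>
> **Data:** iteration numbers $S,P$; step-sizes $\alpha,\beta>0$; accuracies $\delta,\eta$; one gain in $\mathcal K_i$ for each $i$.
>
> 1. Each client runs policy gradient to find $X_i^0$ with $C_i(X_i^0)-C_i^*\le\eta^2$. The server sets $K^0\gets\frac1V\sum_iX_i^0$.
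> 2. For $s=0,\dots,S-1$:
>    - (a) Each client sets $K_i^{s,0}\gets K^s$.
>    - (b) For $p=0,\dots,P-1$, each client computes $\bar K_i^{s,p}$ within $\delta$ of a minimizer in (1) with center $K_i^{s,p}$, and sets $K_i^{s,p+1}\gets K_i^{s,p}-\alpha\lambda(K_i^{s,p}-\bar K_i^{s,p})$.
>    - (c) The server sets $K^{s+1}\gets(1-\beta)K^s+\frac\beta V\sum_iK_i^{s,P}$.
> 3. Return $K^S$.

To solve the inner problem with center $K$, client $i$ starts from $X_i^0$ and iterates
$$X^{\ell+1}=X^\ell-\mathcal M_i^{-1}\big(G^\ell+\lambda(X^\ell-K)\big),\qquad \mathcal M_i(\Delta):=5H_{X_i^0}\,\Delta\,\Sigma_{X_i^0}+\lambda\Delta,\tag{2}$$
where $G^\ell$ is an estimate of $\nabla C_i(X^\ell)$. This is a regularized form of the Gauss–Newton step in [2], with the preconditioner held fixed.

## III. Convergence Analysis

This section builds up to our main result, Theorem 8. We replace each cost by a convex minorant and show that the algorithm only visits policies where the two agree. The first assumption fixes the units.

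**Assumption 1** (Normalization): $Q\succeq I$, $R\succeq I$, and $\Sigma_i^0\succeq I$ for all $i\in\mathcal V$.

This entails no loss of generality. If $Q\succeq qI$, $R\succeq rI$, and $\Sigma_i^0\succeq\sigma I$, multiply the state by $\sqrt q$ and the input by $\sqrt r$, and divide the cost by $q\sigma$. Gains are then multiplied by $\sqrt{r/q}$, and $\lambda$ becomes $\lambda/(r\sigma)$.

The second assumption is the only one that relates different realizations.

**Assumption 2** (Spread of optimal gains): With $K_{\rm av}:=\frac1V\sum_iK_i^*$ and $D:=\max_i\|K_i^*-K_{\rm av}\|$, it holds that $\lambda D\le1/20$.

In the original units, this reads $\lambda D\le\sigma\sqrt{qr}/20$. Assumption 1 is in force from now on, and we set
$$\mathcal G_i:=\Big\{K:C_i(K)\le C_i^*+\frac1{100}\Big\},\qquad\rho:=\frac{\sqrt{1+2\lambda}}{16\lambda},\qquad\eta:=\frac1{100\sqrt{1+2\lambda}}.$$

The first lemma compares a policy in $\mathcal G$ with every stabilizing policy, however distant. It starts from the cost difference formula of [2]. Remainders of this type are bounded in [7], [10] with system-dependent constants. We avoid such constants through an energy inequality, which at $K^*$ is a form of Kalman's return difference identity [11].

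**Lemma 3** (Global two-sided expansion): Let $K\in\mathcal G$, $K'=K+\Delta\in\mathcal K$, and $w^2:=\operatorname{tr}(\Delta^\top H_K\Delta\Sigma_{K'})$. Then $w^2\ge\|\Delta\|^2$ and
$$\tfrac12w^2\le C(K')-C(K)-\langle\nabla C(K),\Delta\rangle\le\tfrac32w^2.\tag{3}$$

*Proof:* Write $H=H_K$, $E=E_K$, and $F=H^{-1/2}E$. Since $\Sigma_{K'}\succeq I$ and $H\succeq I$, we have $w\ge\|H^{1/2}\Delta\|\ge\|\Delta\|$.

For any vectors $\xi,v$, let $u=-K\xi-v$ and $\xi^+=A\xi+Bu$. Expanding and using the equation for $P_K$ gives
$$\xi^\top Q\xi+u^\top Ru+(\xi^+)^\top P_K\xi^+-\xi^\top P_K\xi=2v^\top E\xi+v^\top Hv.\tag{4}$$
Let $x$ and $x'$ be the trajectories under $K$ and $K'$ from the same initial state. Put $v=\Delta x'$ and $y=x'-x$, so that $\|H^{1/2}v\|=w$. Both $x'$ and $y$ satisfy $\xi^{t+1}=(A-BK)\xi^t-Bv^t$ and tend to zero, and $y^0=0$. Summing (4) along each of them yields
$$C(K')-C(K)=2\langle v,Ex'\rangle+w^2,\qquad\|y\|^2\le2\langle v,Ey\rangle+w^2.\tag{5}$$

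First apply this to the policy iteration step $K^+=K-H^{-1}E$ [12], with trajectory $x^+$. This gain is stabilizing: the right side of (4) is nonpositive for $v=-H^{-1}E\xi$, so $P_K$ gives a strict Lyapunov function. By (5),
$$\|F\|^2\le\|Fx^+\|^2=C(K)-C(K^+)\le\tfrac1{100}.$$
For every $K'$, (5) now gives $\|y\|^2\le\frac15w\|y\|+w^2$, and hence $\|y\|\le\frac{10}9w$. For $K'=K^+$ we have $w=\|Fx^+\|\le\frac1{10}$, so
$$\|Fx\|\le\|Fx^+\|+\|F\|\,\|x^+-x\|\le\tfrac1{10}+\tfrac1{90}=\tfrac19.$$

For general $K'$, note that $\langle\nabla C(K),\Delta\rangle=2\langle\Delta x,Ex\rangle$. Therefore,
$$\begin{aligned}
\big|C(K')-C(K)-\langle\nabla C(K),\Delta\rangle-w^2\big|&\overset{(a)}=2\big|\langle v,Ey\rangle+\langle\Delta y,Ex\rangle\big|\\
&\overset{(b)}\le2w\|y\|\big(\|F\|+\|Fx\|\big)\le\tfrac{38}{81}w^2,
\end{aligned}$$
where (a) uses (5), and (b) uses the Cauchy–Schwarz inequality and $\|H^{1/2}\Delta\|\le w$. Since $38/81<1/2$, (3) follows. ∎

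At $K=K^*$, where $E=0$, (5) also gives
$$C(K')-C^*\ge\|K'-K^*\|^2,\qquad C(K')-C^*\ge\|y\|^2.\tag{6}$$

Next, we assemble the lower bounds in (3) into one function.

**Lemma 4** (Convex minorant): There is a finite $1$-strongly convex function $\widetilde C$ on $\mathbb R^{m\times n}$ such that
$$C^*+\tfrac12\|X-K^*\|^2\le\widetilde C(X)\le C(X)\quad\text{for all }X.$$
Moreover, $\widetilde C=C$ on $\mathcal G$ and $\mathcal G=\{\widetilde C\le C^*+\frac1{100}\}$. In particular, $\mathcal G$ is convex.

*Proof:* Define
$$\widetilde C(X):=\max_{K\in\mathcal G}\Big\{C(K)+\langle\nabla C(K),X-K\rangle+\tfrac12\|X-K\|^2\Big\}.$$
This is a maximum of $1$-strongly convex functions over a compact set. Lemma 3 gives $\widetilde C\le C$. The choice $K=K^*$ gives the lower bound, and $K=X$ gives equality on $\mathcal G$.

If $X\notin\mathcal G$, the segment from $K^*$ to $X$ contains a boundary point $K^*+t(X-K^*)$ of $\mathcal G$ with $0<t<1$. There, $\widetilde C=C=C^*+\frac1{100}$. Convexity gives $\widetilde C(X)-C^*\ge\frac1{100t}>\frac1{100}$. ∎

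The following lemma shows that a single preconditioner works on all of $\mathcal G$.

**Lemma 5** (Uniform conditioning): For $K,K'\in\mathcal G$ and any $\Delta$,
$$\tfrac58\operatorname{tr}(\Delta^\top H_{K'}\Delta\Sigma_{K'})\le\nabla^2C(K)[\Delta,\Delta]\le5\operatorname{tr}(\Delta^\top H_{K'}\Delta\Sigma_{K'}).$$

*Proof:* Let $\omega_K:=\operatorname{tr}(\Delta^\top H_K\Delta\Sigma_K)$. Applying (3) to $t\Delta$ and letting $t\to0$ gives $\omega_K\le\nabla^2C(K)[\Delta,\Delta]\le3\omega_K$.

We have $P_K\succeq P_{K^*}\succeq I$ and $\operatorname{tr}(P_K-P_{K^*})\le\frac1{100}$. Thus $H_{K^*}\preceq H_K\preceq1.01H_{K^*}$.

Let $x,x^*$ be the trajectories under $K,K^*$. For a unit vector $a$, (6) gives $\|a^\top(x-x^*)\|\le\frac1{10}\le\frac1{10}\|a^\top x^*\|$. Thus $0.81\Sigma_{K^*}\preceq\Sigma_K\preceq1.21\Sigma_{K^*}$.

The same bounds hold for $K'$. Hence $\omega_K$ and $\omega_{K'}$ differ by a factor of at most $1.01\cdot1.21/0.81<1.6$, which proves the claim. ∎

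Let $\widetilde C_{\lambda,i}$ and $\widetilde C_\lambda$ be defined by (1) with $\widetilde C_i$ in place of $C_i$, and let $\Pi_i(K)$ be the corresponding inner minimizer. We use two facts of convex analysis [13, Chapter 6]. The function $\widetilde C_{\lambda,i}$ is convex with gradient $\lambda(K-\Pi_i(K))$, and the map $K\mapsto K-\Pi_i(K)$ is $1$-Lipschitz.

We also have $\Pi_i(K_i^*)=K_i^*$. Since $\lambda(K-\Pi_i(K))\in\partial\widetilde C_i(\Pi_i(K))$, strong convexity gives
$$(1+\lambda)\|\Pi_i(K)-\Pi_i(K')\|^2\le\lambda\langle K-K',\Pi_i(K)-\Pi_i(K')\rangle.\tag{7}$$

The next proposition shows that $\Pi_i$ solves the true inner problem, and that (2) computes it using only stabilizing policies.

**Proposition 6** (Global solution of the inner problem): Let $\|K-K_i^*\|\le\rho$. Then $\Pi_i(K)$ lies in $\mathcal G_i$ and is the unique minimizer in (1), and $C_{\lambda,i}(K)=\widetilde C_{\lambda,i}(K)$.

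Suppose also that $0<\delta\le1/25$ and $\|G^\ell-\nabla C_i(X^\ell)\|\le\delta/3$ for all $\ell$. Then all iterates of (2) lie in $\mathcal G_i$, and $\|X^\ell-\Pi_i(K)\|\le\delta$ for $\ell\ge15\ln(1/\delta)$.

*Proof:* Let $\phi=C+\frac\lambda2\|\cdot-K\|^2$ and $\widetilde\phi=\widetilde C+\frac\lambda2\|\cdot-K\|^2$. With $\zeta=10^{-3}$, define the compact set $\mathcal L:=\{\widetilde\phi\le\phi(K^*)+\zeta\}$.

For any $X$, write $t=\|X-K^*\|$ and $\chi=\widetilde C(X)-C^*\ge t^2/2$. Expanding the square gives
$$\widetilde\phi(X)-\phi(K^*)\ge\chi-\lambda\rho t+\tfrac\lambda2t^2.\tag{8}$$
For $X\in\mathcal L$, it follows that
$$\chi\le2\chi-\tfrac12t^2\le2\lambda\rho t-(\lambda+\tfrac12)t^2+2\zeta\le\frac{2\lambda^2\rho^2}{1+2\lambda}+2\zeta=\frac1{128}+\frac1{500}<\frac1{100}.$$
By Lemma 4, $\mathcal L$ lies in the interior of $\mathcal G$. The unique minimizer $\Pi(K)$ of $\widetilde\phi$ belongs to $\mathcal L$, where $\phi=\widetilde\phi$. Since $\phi\ge\widetilde\phi$ everywhere, the first claim follows.

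By (6), $\|X^0-K^*\|\le\eta$. Hence
$$\phi(X^0)-\phi(K^*)\le(1+\tfrac\lambda2)\eta^2+\lambda\rho\eta\le10^{-4}+\tfrac1{1600}<\zeta,$$
and $X^0\in\mathcal L$. Let $\psi:=\phi-\min\phi$. The right side of (8) is at least $-\frac{\lambda^2\rho^2}{2(1+\lambda)}\ge-\frac1{256}$, so $\psi(X^0)\le\zeta+\frac1{256}<\frac1{200}$.

Lemma 5 gives $\frac18\mathcal M\preceq\nabla^2\phi\preceq\mathcal M$ on the convex set $\mathcal G$. Writing $\|g\|_*^2:=\langle g,\mathcal M^{-1}g\rangle\le\|g\|^2$, the lower bound implies $\psi\le4\|\nabla\phi\|_*^2$ on $\mathcal G$.

Suppose $X^\ell\in\mathcal L$. Put $g=\nabla\phi(X^\ell)$, $\xi=G^\ell-\nabla C(X^\ell)$, and $X(t)=X^\ell-t\mathcal M^{-1}(g+\xi)$ for $t\in[0,1]$. As long as this segment has stayed in $\mathcal G$, Taylor's theorem and $t^2\le t$ give
$$\psi(X(t))\le\psi(X^\ell)+\tfrac t2\big(\|\xi\|_*^2-\|g\|_*^2\big)\le\big(1-\tfrac t8\big)\psi(X^\ell)+\tfrac t8\cdot\tfrac{4\delta^2}9.$$
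Since $4\delta^2/9<\zeta$, the point $X(t)$ then lies in $\mathcal L$. The segment therefore never reaches the boundary of $\mathcal G$, and the bound holds at $t=1$. By induction and strong convexity,
$$\|X^\ell-\Pi(K)\|^2\le2\psi(X^\ell)\le\tfrac1{100}\big(\tfrac78\big)^\ell+\tfrac89\delta^2.$$
Finally, $15\ln(8/7)>2$, so $(7/8)^\ell\le\delta^2$ for the stated $\ell$. ∎

By (7), the map $\mathcal T:=\frac1V\sum_i\Pi_i$ is a contraction with factor $\lambda/(1+\lambda)$. Its fixed point $K_\lambda$ is the unique minimizer of $\widetilde C_\lambda$. The next lemma locates it with a bound independent of $V$.

**Lemma 7** (Location of the fixed point): It holds that
$$\|K_\lambda-K_{\rm av}\|\le b:=\frac{\lambda D}{2\sqrt{1+\lambda}},\qquad D+2b\le D\sqrt{1+2\lambda}.$$

*Proof:* Let $\Delta_i=\Pi_i(K_\lambda)-K_i^*$. Their mean is $\bar\Delta=K_\lambda-K_{\rm av}$. Put $\nu^2=\frac1V\sum_i\|\Delta_i-\bar\Delta\|^2$. Apply (7) to $K_\lambda$ and $K_i^*$, write $K_\lambda-K_i^*=\bar\Delta+(K_{\rm av}-K_i^*)$, and average over $i$. This gives
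$$(1+\lambda)(\|\bar\Delta\|^2+\nu^2)\le\lambda\|\bar\Delta\|^2+\lambda D\nu.$$
Thus $\|\bar\Delta\|^2\le\lambda D\nu-(1+\lambda)\nu^2\le b^2$. The second claim follows from
$$1+2\lambda-\Big(1+\frac\lambda{\sqrt{1+\lambda}}\Big)^2=\lambda\Big(1-\frac1{\sqrt{1+\lambda}}\Big)^2\ge0.\qquad∎$$

We can now state the main result.

**Theorem 8** (Linear convergence to the global minimizer): Let Assumptions 1 and 2 hold. Let $P\ge1$, $\alpha\beta P=1/\lambda$, and
$$\bar\delta:=\delta+2\alpha\lambda(P-1)\rho\le\frac\rho{20(1+\lambda)}.$$
Then $K_\lambda$ is the unique global minimizer of $C_\lambda$, and the iterates of Algorithm 1 satisfy
$$\|K^s-K_\lambda\|\le r_s:=\frac1{25}\Big(\frac\lambda{1+\lambda}\Big)^s+(1+\lambda)\bar\delta,\tag{9}$$
$$C_\lambda(K^s)-C_\lambda(K_\lambda)\le\frac\lambda2r_s^2,\qquad\|\nabla C_\lambda(K^s)\|\le\lambda r_s.\tag{10}$$
Moreover, every center used in Step 2(b) is within $\rho$ of $K_i^*$. Hence, when this step is implemented as in Proposition 6, every policy evaluated on realization $i$ stabilizes it and has cost at most $C_i^*+1/100$.

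*Proof:* By Lemma 7 and Assumption 2, $D+2b\le0.8\rho$. In particular, $\|K_\lambda-K_i^*\|<\rho$ for all $i$. Proposition 6 then gives, for every $K\ne K_\lambda$,
$$C_\lambda(K)\ge\widetilde C_\lambda(K)>\widetilde C_\lambda(K_\lambda)=C_\lambda(K_\lambda).$$
This proves global optimality and uniqueness.

We show by induction that
$$\|K^s-K_\lambda\|\le(b+\eta)\Big(\frac\lambda{1+\lambda}\Big)^s+(1+\lambda)\bar\delta.\tag{11}$$
For $s=0$, this follows from Lemma 7 and $\|K^0-K_{\rm av}\|\le\eta$. Suppose it holds for $s$. Since $\eta\le0.08\rho$,
$$\|K^s-K_i^*\|\le D+2b+\eta+(1+\lambda)\bar\delta\le0.93\rho.$$

The map $K\mapsto K-\Pi_i(K)$ is $1$-Lipschitz and vanishes at $K_i^*$. By Proposition 6, a local step from a center within $\rho$ of $K_i^*$ therefore has length at most $\alpha\lambda(\rho+\delta)\le2\alpha\lambda\rho$. Induction on $p\le P-1$ gives
$$\|K_i^{s,p}-K^s\|\le2\alpha\lambda(P-1)\rho\le0.05\rho,\qquad\|K_i^{s,p}-K_i^*\|\le0.98\rho.$$
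Consequently, $\|\bar K_i^{s,p}-\Pi_i(K_i^{s,p})\|\le\delta$, and each difference $K_i^{s,p}-\bar K_i^{s,p}$ is within $\bar\delta$ of $K^s-\Pi_i(K^s)$.

Since $\alpha\beta\lambda P=1$, the server update is
$$K^{s+1}=K^s-\frac1{VP}\sum_{i\in\mathcal V}\sum_{p=0}^{P-1}\big(K_i^{s,p}-\bar K_i^{s,p}\big).$$
Thus $\|K^{s+1}-\mathcal T(K^s)\|\le\bar\delta$, and the contraction property gives (11) for $s+1$.

As $b+\eta\le\frac1{40}+\frac1{100}<\frac1{25}$, (9) follows. By Proposition 6, $C_\lambda=\widetilde C_\lambda$ near $K^s$ and near $K_\lambda$. The gradient of $\widetilde C_\lambda$ is $\lambda$-Lipschitz and vanishes at $K_\lambda$, which gives (10). ∎

The following corollary gives the resulting complexity.

**Corollary 9** (Iteration complexity): Let Assumptions 1 and 2 hold, and let $0<\epsilon<1$. Take $P=\beta=1$, $\alpha=1/\lambda$, and
$$\delta=\frac{\sqrt\epsilon}{320(1+\lambda)^2},\qquad S=\Big\lceil(1+\lambda)\ln\frac{1+\lambda}{\sqrt\epsilon}\Big\rceil.$$
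Then $\|K^S-K_\lambda\|^2$, $\|\nabla C_\lambda(K^S)\|^2$, and $C_\lambda(K^S)-\min C_\lambda$ are all at most $\epsilon$. After the warm start, each client uses $S\lceil15\ln(1/\delta)\rceil$ gradient estimates of accuracy $\delta/3$.

*Proof:* Since $\rho\ge\frac1{16(1+\lambda)}$, Theorem 8 applies and gives $r_S\le\sqrt\epsilon/(1+\lambda)$. The count follows from Proposition 6. ∎

Only the number of warm-start steps depends on the dynamics, and it does not depend on $\epsilon$. For $P>1$, the same number of rounds suffices after halving $\delta$ and taking $\alpha$ small, with $\beta=1/(\alpha\lambda P)$.

If no preconditioner is available, $\mathcal M_i$ can be replaced by a scalar $L\ge5\|H_{X_i^0}\|_2\|\Sigma_{X_i^0}\|_2+\lambda$. The proof of Proposition 6 then applies with contraction factor $1-(1+\lambda)/L$ in place of $7/8$. This version uses only gradient estimates, such as the zeroth-order ones of [2], and needs the same number of rounds.

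The analysis in [1] treats Step 2(b) as an oracle. With that oracle, we can also cover other initializations and arbitrary heterogeneity. Part (a) below is the standard majorization argument, included for comparison.

**Proposition 10** (Guarantees without the warm start): Run Step 2 from any $K^0\in\mathbb R^{m\times n}$, with $P=\beta=1$ and $\alpha=1/\lambda$. Let $Y_i^s$ be the inner minimizer approximated in round $s$, and let $Y^s=\frac1V\sum_iY_i^s$.

(a) The matrix $g^s:=\lambda(K^s-Y^s)$ equals $\nabla C_\lambda(K^s)$ whenever this gradient exists. For all $\lambda$ and $D$,
$$\frac1S\sum_{s=0}^{S-1}\|g^s\|^2\le\frac{2\lambda\,(C_\lambda(K^0)-\inf C_\lambda)}S+\lambda^2\delta^2.$$

(b) If Assumption 2 holds and $\lambda<1$, then
$$\|K^s-K_\lambda\|\le\Big(\frac{2\lambda}{1+\lambda}\Big)^s\|K^0-K_\lambda\|+\frac{1+\lambda}{1-\lambda}\,\delta.$$

(c) If $\delta=0$ and $\sum_i(C_{\lambda,i}(K^0)-C_i^*)\le\frac1{100}$, then $K_\lambda$ is the unique minimizer of $C_\lambda$ and $\|K^s-K_\lambda\|\le(\frac\lambda{1+\lambda})^s\|K^0-K_\lambda\|$. Assumption 2 is not needed.

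*Proof:* In all cases, $\|K^{s+1}-Y^s\|\le\delta$.

(a) Using $Y_i^s$ as a candidate in (1) gives, for all $K$,
$$C_\lambda(K)\le C_\lambda(K^s)+\tfrac\lambda2\big(\|K-Y^s\|^2-\|K^s-Y^s\|^2\big).$$
Equality at $K^s$ identifies the gradient. Taking $K=K^{s+1}$ and summing over $s$ gives the bound.

(b) Let $X_i=\Pi_i(K_\lambda)\in\mathcal G_i$, so that $\nabla C_i(X_i)=\lambda(K_\lambda-X_i)$. Put $\Delta=Y_i^s-X_i$. Optimality of $Y_i^s$ and Lemma 3 give
$$\begin{aligned}
0&\ge C_i(Y_i^s)-C_i(X_i)+\tfrac\lambda2\big(\|Y_i^s-K^s\|^2-\|X_i-K^s\|^2\big)\\
&\ge\lambda\langle K_\lambda-K^s,\Delta\rangle+\tfrac{1+\lambda}2\|\Delta\|^2.
\end{aligned}$$
Hence $\|\Delta\|\le\frac{2\lambda}{1+\lambda}\|K^s-K_\lambda\|$. Since the $X_i$ have mean $K_\lambda$, averaging and iterating gives the claim.

(c) Suppose $\widetilde C_\lambda(K)\le C_\lambda(K^0)$. The numbers $\widetilde C_{\lambda,i}(K)-C_i^*$ are nonnegative, so each is at most $\frac1{100}$. By Lemma 4, $\Pi_i(K)\in\mathcal G_i$. It is therefore the unique minimizer in (1), and $C_\lambda(K)=\widetilde C_\lambda(K)$. Taking $K=K_\lambda$ proves global optimality and uniqueness. The map $\mathcal T$ is a gradient step of size $1/\lambda$ on $\widetilde C_\lambda$, so it does not increase $\widetilde C_\lambda$. By induction, $K^{s+1}=\mathcal T(K^s)$ for all $s$. ∎

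Since $C_{\lambda,i}\le C_i$, part (c) applies for every $\lambda$ when $\sum_i(C_i(K^0)-C_i^*)\le1/100$.

## IV. Examples and Hard Instances

This section has two parts. The first illustrates the scope of Assumption 2, and the second shows that its threshold can be improved by at most a constant factor.

### A. Uncertain linear systems

Under Assumption 1, $\|K_i^*\|^2\le C_i^*$. Hence every finite family of stabilizable systems satisfies Assumption 2 when $\lambda\le1/(40\max_i\sqrt{C_i^*})$.

For example, take the scalar systems $A_{1,2}=\pm2$ with $B_i=Q=R=\Sigma_i^0=1$. Their stabilizing sets $(1,3)$ and $(-3,-1)$ are disjoint, so the results of [1], [7], [8] do not apply. Here $D=(1+\sqrt5)/2$, and Theorem 8 applies for $\lambda\le1/33$.

The experiment in [1, Section IV-A] has $q=r=1$, $\sigma=100/3$, and $\lambda=0.2$. For these values, Assumption 2 reads $D\le25/3$, and the contraction factor in (9) is below $0.006$.

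### B. Sharpness of the threshold

We reduce from maximum cut in simple graphs, which is NP-hard [14]. We arrange for $C_\lambda$ to be approximately a quadratic minus a sum of absolute values, the structure behind the hardness of $\ell_1$ principal component analysis [15].

**Theorem 11** (Hardness above the threshold): Fix a rational $\lambda>0$. It is NP-hard to find $K$ with $C_\lambda(K)\le\inf C_\lambda+V^{-3}$. This holds even for instances with $m=2$, $Q=I$, $R=I$, $\Sigma_i^0\succeq I$, $A_i^2=0$, and $\lambda D\le64$.

*Proof:* Define the rational constants
$$\tau=\lceil\sqrt\lambda\rceil,\quad h=1+\tau^2,\quad k=1+\frac\lambda{2h},\quad\vartheta=\frac\lambda{5h},\quad\mu=\frac{4\lambda}{4+\lambda},\quad d=\frac{45}\lambda\Big(1+\frac{\vartheta\tau}{1+\vartheta}\Big).$$
Here $k<3/2$, $\vartheta<1/5$, and $\lambda>(\tau-1)^2$. Thus $\frac{\vartheta\tau}{1+\vartheta}\ge\frac{\lambda\tau}{6h}\ge\frac{\tau-2}6$, and $\lambda d\ge7.5(\tau+4)>2hk(k+1)/\tau$. It follows that
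$$g_0:=\frac{\lambda d}{2hk}-\frac1\tau>\frac k\tau.\tag{12}$$

Take a graph on $N$ vertices. We associate a unit vector $a_j$ with each vertex $j$. Each edge has one coordinate, on which the vectors of its endpoints equal $1/N$ and $-1/N$. In addition, $a_j$ equals $1/N$ on $N^2-\deg j$ coordinates of its own. All other entries are zero. For $\varepsilon\in\{\pm1\}^N$,
$$\Big\|\sum_j\varepsilon_ja_j\Big\|^2=\text{const}+\frac{4\operatorname{cut}(\varepsilon)}{N^2}.\tag{13}$$
Add further coordinates with basis vectors $b_1,\dots,b_N,c,y,w,z_1,z_2$, so that $n=\mathcal O(N^3)$. Put $Z=[z_1\ z_2]$ and $W=d\,e_2c^\top$.

*Step 1: Vertex systems.* For each vertex, let $A_j=ca_j^\top$, $B_j=-\tau[b_j\ y]$, and $\Sigma_j^0=I$. Since $a_j^\top x^t=0$ for $t\ge1$, a stabilizing gain has cost
$$C_j(K)=n+1+h\sum_{t\ge0}\mathbb E\|Kx^t\|^2.$$
In particular, $K_j^*=0$.

Write $f=Ka_j$, $g=Kc$, and $M=K[b_j\ y]$. Let $K_\perp$ be the restriction of $K$ to the orthogonal complement of $a_j,c,b_j,y$. Then $Kx^1=(ga_j^\top+\tau MK)x^0$, and $Kx^{t+1}=\tau MKx^t$ for $t\ge1$. Hence
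$$C_j(K)\ge n+1+h\big(\|K\|^2+\|g+\tau Mf\|^2+\tau^2\|Mg\|^2\big).\tag{14}$$
If $K_\perp=0$, $M^2=0$, and $Mg=0$, then $x^3=0$, so $K$ is stabilizing and equality holds.

Add $\frac\lambda2\|K-W\|^2$ to the right side of (14) and complete squares. Up to an additive constant, the result is $h(\Phi+k\|K_\perp\|^2)$, where
$$\begin{aligned}
\Phi(f,g,M)={}&k\|f+M^\top e_2\|^2+k\|M^\top e_1\|^2+k\|g-g_0e_2\|^2\\
&+\big\|g+\tau Mf-\tfrac k\tau e_2\big\|^2+\tau^2\|Mg\|^2.
\end{aligned}$$
By (12), $\Phi$ has exactly two zeros:
$$g=g_0e_2,\qquad M=-e_2f^\top,\qquad f=\pm\theta e_1,\qquad\theta:=\sqrt{(g_0-k/\tau)/\tau}>0.$$
Equality holds in (14) at both. The inner problem with center $W$ therefore has exactly two minimizers,
$$g_0e_2c^\top\pm\Theta_j,\qquad\Theta_j:=\theta(e_1a_j^\top-e_2b_j^\top).$$

The Hessian of $\Phi$ is positive definite at both zeros. To see this, suppose a direction $(\dot f,\dot g,\dot M)$ annihilates the linearizations of all five residuals. The first three give $\dot M=-e_2\dot f^\top$ and $\dot g=0$. The fourth then gives $e_1^\top\dot f=0$, and the fifth gives $e_2^\top\dot f=0$.

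Also, $\Phi$ grows at least quadratically at infinity, because of the term $\|K\|^2$ in (14). By compactness, there is $\kappa>0$, depending only on $\lambda$, such that the inner objective exceeds its minimum by at least $\kappa t^2$ at distance $t$ from the set of minimizers.

Moving the center to $W+\Delta$ adds $-\lambda\langle X-W,\Delta\rangle+\frac\lambda2\|\Delta\|^2$ to the inner objective at $X$. For an upper bound on the new minimum, evaluate at the two minimizers. For a lower bound, use $\kappa t^2-\lambda t\|\Delta\|\ge-\lambda^2\|\Delta\|^2/(4\kappa)$. With $U=(g_0-d)e_2c^\top$, we obtain for all $\Delta$
$$\Big|C_{\lambda,j}(W+\Delta)-C_{\lambda,j}(W)+\lambda\langle U,\Delta\rangle+\lambda|\langle\Theta_j,\Delta\rangle|\Big|\le\Big(\frac\lambda2+\frac{\lambda^2}{4\kappa}\Big)\|\Delta\|^2.\tag{15}$$

*Step 2: Systems that hold the meta-policy near $W$.* Let
$$L_\pm=\frac{45}\lambda e_2(c\pm w)^\top,\qquad\Gamma_\pm=\mu\big(I+\vartheta(c\pm\tau w)(c\pm\tau w)^\top\big).$$
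The eigenvalues of $\Gamma_\pm$ are $\mu$ and $\mu(1+\lambda/5)<\lambda$. Therefore
$$\Sigma_\pm^0:=\tfrac14\big(\Gamma_\pm^{-1}-\lambda^{-1}I\big)^{-1}\succeq I,\qquad\Sigma_\pm^0Z=Z.$$
Take $A_\pm=2ZL_\pm$ and $B_\pm=Z$. Keeping only the costs of $x^0$, $u^0$, and $x^1$ gives
$$C_\pm(K)\ge\text{const}+2\operatorname{tr}\big((K-L_\pm)\Sigma_\pm^0(K-L_\pm)^\top\big).$$
Equality holds if $KZ=0$, since then $u^1=0$ and $x^2=0$. Thus $K_\pm^*=L_\pm$.

Up to a constant, the Moreau Envelope of this quadratic is $\frac12\operatorname{tr}((K-L_\pm)\Gamma_\pm(K-L_\pm)^\top)$. Its inner minimizer $X$ satisfies $XZ=0$ whenever $KZ=0$. With $\Lambda=I+\vartheta cc^\top+\vartheta\tau^2ww^\top$, direct calculation gives
$$\Gamma_++\Gamma_-=2\mu\Lambda,\qquad L_+\Gamma_++L_-\Gamma_-=2\mu W\Lambda.$$
Hence
$$\sum_\pm\big(C_{\lambda,\pm}(W+\Delta)-C_{\lambda,\pm}(W)\big)\ge\|\Delta\|_\Lambda^2:=\mu\operatorname{tr}(\Delta\Lambda\Delta^\top),\tag{16}$$
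with equality if $\Delta Z=0$.

*Step 3: Recovering a maximum cut.* The instance consists of the $N$ vertex systems and $T=N^6$ copies of each system from Step 2. It has rational data and polynomial size, and every $A_i$ satisfies $A_i^2=0$. Its optimal gains are $0$ and $L_\pm$, and their mean lies on the segment from $0$ to $\frac{45}\lambda e_2c^\top$. Thus $\lambda D\le45\sqrt2<64$.

Below, $c_0,c_1,c_2$ are positive constants depending only on $\lambda$. Define
$$\Psi(\Delta)=V\big(C_\lambda(W+\Delta)-C_\lambda(W)\big),\qquad Y_\varepsilon=\lambda\Big(NU+\sum_j\varepsilon_j\Theta_j\Big).$$
Let $\varepsilon(\Delta)$ be the vector of signs of $\langle\Theta_j,\Delta\rangle$, with ties broken arbitrarily. These signs do not depend on $\theta$ and are computable in rational arithmetic. By (15) and (16),
$$\begin{aligned}
\Psi(\Delta)&\ge(T-c_0N)\|\Delta\|_\Lambda^2-\langle Y_{\varepsilon(\Delta)},\Delta\rangle&&\text{for all }\Delta,\\
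\Psi(\Delta)&\le(T+c_0N)\|\Delta\|_\Lambda^2-\langle Y_\varepsilon,\Delta\rangle&&\text{for all }\varepsilon,\text{ if }\Delta Z=0.
\end{aligned}$$

For $t>0$, the minimum of $t\|\Delta\|_\Lambda^2-\langle Y_\varepsilon,\Delta\rangle$ is $-J(\varepsilon)/t$, where $J(\varepsilon)=\operatorname{tr}(Y_\varepsilon\Lambda^{-1}Y_\varepsilon^\top)/(4\mu)$. It is attained at a multiple of $Y_\varepsilon\Lambda^{-1}$, which annihilates $Z$. By (13),
$$J(\varepsilon)=\text{const}+c_1N^{-2}\operatorname{cut}(\varepsilon),\qquad J_{\max}:=\max_\varepsilon J(\varepsilon)\le c_2N^2.$$

If $\varepsilon(\Delta)$ is not a maximum cut and $N$ is large enough, then
$$\Psi(\Delta)-\inf\Psi\ge\frac{J_{\max}}{T+c_0N}-\frac{J_{\max}-c_1N^{-2}}{T-c_0N}\ge\frac{c_1N^{-2}-2c_0c_2N^{-3}}{T-c_0N}\ge\frac{c_1}{2N^8}>V^{-2}.$$
So any $V^{-3}$-optimal $K$ yields the maximum cut $\varepsilon(K-W)$. Graphs below the fixed size threshold are handled by enumeration. ∎

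Unless P = NP, no polynomial-time method can therefore extend the global guarantee of Corollary 9 to $\lambda D\le64$. The zero gain stabilizes all the hard instances, so a common stabilizing policy does not remove the obstruction. These instances are stabilizable but not controllable, and both $n$ and $V$ grow with the graph.

## V. Conclusion

We showed that MEMLQR with a local warm start converges linearly to the globally optimal meta-policy when $\lambda D\le1/20$. The rate does not depend on the dynamics, and each client only evaluates policies that stabilize its own system. For every fixed rational $\lambda$, the problem becomes NP-hard when the threshold is raised to $64$. It remains open to find the exact constant between these values, and the corresponding threshold for a fixed number of realizations.
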